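# THE EXACT RANGE OF LEARNABILITY OF XML TRANSFORMATION RULES GIVEN BY TYPED EFSS

Claude

*Autonomous unpublished manuscript*

**Abstract**

DS-typed regular TEFSs are logic programs that transform well-bracketed documents. Sugimoto (2009) stated that their translations are learnable from positive examples whenever the number $k$ of clauses and the number $m$ of atoms in a body are bounded. We show that this fails already for $k=3$ and $m=2$, and we locate the boundary. For finite bounds, a learner can be correct in the limit if and only if $k\le 2$ or $m\le 1$. We also prove a positive theorem for every $k$: well-moded typed TEFSs with at most $k$ clauses are learnable provided that their tabled evaluation terminates. No size relation is imposed on local variables, and the constant $m$ may be replaced by any computable function of the length of the input pattern of the clause. For large enough bounds, the class so learned is contained in no indexed family of recursive sets.

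*Key Words and Phrases:* Typed elementary formal systems, XML transformations, Positive examples, Local variables, Termination.

## 1. Introduction

A transformation of XML documents often proceeds in several passes. In a logic program, the intermediate documents are held by local variables, which occur in the body of a clause but not in its head. A learner that sees only input-output pairs never sees their values. This paper studies when such programs can nevertheless be learned.

Shinohara (1991, 1994) showed that bounding the number of clauses makes rich classes of elementary formal systems (EFSs) learnable from positive examples. Arimura & Shinohara (1994) and Rao (2000) admitted local variables by means of modes and linear size relations. Martin & Sharma (1999) gave a framework in which local variables are controlled by nonlocal ones, and Rao (2005) obtained non-linear outputs with recursion bounded programs. In a different line of work, Lemay et al. (2010) learned XML transformations given by deterministic top-down tree transducers.

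The closest work to ours is that of Sugimoto (2009), who introduced *DS-typed regular TEFSs* (*DS-RTEFSs*) on the basis of the typed EFSs of Kiwata & Arikawa (1996). Let $TE_k^m$ be the class of translations defined by DS-RTEFSs with at most $k$ clauses and at most $m$ atoms in each body. The main result of that paper, Theorem 7.2, states that $TE_k^m$ is learnable for all finite $k$ and $m$. Its proof bounds the head of every needed clause by the length of the examples. However, a clause may be needed only for an intermediate document, which can be arbitrarily long.

In this paper, we first recover and extend the theorem for systems whose evaluation terminates (Theorem 5.1). The result allows any finite set of recursive types, arbitrary patterns, and bodies whose length grows with the input pattern. Its class is in general contained in no indexed family of recursive sets (Proposition 4.1). It is therefore beyond the reach of any criterion for such families, including Shinohara's.

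Next, we determine what holds without termination (Theorem 6.1). In the following table, $\infty$ means that no bound is imposed.

| | $m\le1$ | $2\le m<\infty$ | $m=\infty$ |
|---|---|---|---|
| $k=1$ | learnable | learnable | learnable |
| $k=2$ | learnable | learnable with vacillation | not learnable |
| $3\le k<\infty$ | learnable | not learnable | not learnable |
| $k=\infty$ | not learnable | not learnable | not learnable |

The negative entries hold even for noncomputable learners that may change their hypothesis forever. Sugimoto's positive argument is valid for $m\le1$, and the negative results of that paper concern $k=\infty,\ m\ge1$ and $k\ge3,\ m=\infty$. We lower the latter thresholds to $m=0$ and $k=2$, which are optimal.

## 2. Preliminaries

This section fixes the notation, following Sugimoto (2009) for typed EFSs.

### 2.1. Typed EFSs and translations

Let $\Sigma=\{[_a,\ ]_a\mid a\in I\}$ for a finite nonempty set $I$. We write $[$ and $]$ for one fixed pair of brackets. Let $DS^+$ be the set of nonempty well-bracketed strings. Let $DS^1$ be the set of *primes*, that is, strings $[_au]_a$ with $u$ well-bracketed or empty. Each element of $DS^+$ is a concatenation of primes in exactly one way, and the number of these primes is its *width*. We put $\alpha=[\,]$ and $\beta=[[\,]]$.

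A *type* is a recursive subset of $\Sigma^+$. A *term* is a nonempty string of symbols and variables. A *clause* has the form

$$C=\quad p_0(s_0,t_0)\leftarrow p_1(s_1,t_1),\dots,p_r(s_r,t_r)\qquad(r\ge0),\tag{1}$$

where the $s_i$ and $t_i$ are terms and each variable has a type. We call $s_0$ the *input pattern* of $C$, and $\|C\|=\sum_{i=0}^r(|s_i|+|t_i|)$ its *size*. Clauses differing only in the names of variables are identified. An *assignment* maps some variables to strings of their types.

A *TEFS*, or *system*, is a finite set $\Gamma$ of clauses. The set $PS(\Gamma)$ of *provable* atoms is the least set closed under the ground instances of the clauses. Each provable atom has a finite proof tree. With $q_0$ as the start predicate, the *translation* defined by $\Gamma$ is

$$\mathit{Trans}(\Gamma)=\{(s,t)\mid q_0(s,t)\in PS(\Gamma)\}.$$

The clause (1) is *well-moded* if $var(s_i)\subseteq var(s_0t_1\cdots t_{i-1})$ for $1\le i\le r$ and $var(t_0)\subseteq var(s_0t_1\cdots t_r)$. All clauses in this paper are well-moded.

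**Definition 2.1** (Sugimoto (2009)). A *DS-RTEFS* is a finite set of *DS-clauses*, which are well-moded clauses (1) with the following properties.

1. Each variable has type $DS^1$ or $DS^+$.
2. Each of $s_0$ and $t_0$ has the form $x_1\cdots x_j$ or $[_ax_1\cdots x_j]_a$ with distinct variables. The two terms may share variables.
3. For $i\ge1$, the terms $s_i$ and $t_i$ are variables.
4. For $i\ge1$, the variable $t_i$ occurs in $t_0$ or among $s_{i+1},\dots,s_r$.

In DS-clauses, variables of type $DS^+$ carry a superscript $+$, and the others have type $DS^1$. Let $E_k^m$ be the set of DS-RTEFSs with at most $k$ clauses, each having $r\le m$, and let $TE_k^m$ be the class of their translations. A DS-clause with $r\le m$ has $|t_0|\le|s_0|+m+2$, so

$$\|C\|\le2|s_0|+3m+2.\tag{2}$$

### 2.2. Learning from positive examples

A *presentation* of a translation $L$ is an infinite sequence $w_1,w_2,\dots$ with range $L$. As usual, the empty translation is disregarded. A *learner* outputs a system at each stage $n$, after reading $w_1,\dots,w_n$. It is *eventually correct* on a class if, on every presentation of every member $L$, its outputs define $L$ from some stage on.

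A class is *learnable with vacillation* (see Case (1999)) if a computable learner is eventually correct and outputs only finitely many different systems on each such presentation. It is *learnable* (Gold (1967)) if, moreover, the output is eventually constant.

**Lemma 2.2** (Gold (1967), Angluin (1980)). *Suppose that a class contains $L$ and proper subsets $L_1,L_2,\dots$ of $L$, and that each element of $L$ lies in all but finitely many $L_n$. Then no learner, computable or not, is eventually correct on the class.*

*Proof.* Suppose that there is such a learner, and enumerate $L$. In round $j$, append the $j$-th element of $L$ to the sequence built so far, and choose an $L_n$ containing the whole sequence. Continue with a presentation of $L_n$ until the learner outputs a system for $L_n$. The rounds together form a presentation of $L$ on which the learner errs infinitely often. ∎

## 3. Table-finite TEFSs

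This section introduces our termination condition. It is a version for TEFSs of the tabled evaluation of Tamaki & Sato (1986) and the LG-termination of Decorte et al. (1998).

A *call* is a triple $\langle p,u,v\rangle$ with *input* $u\in\Sigma^+$ and $v\in\Sigma^+\cup\{?\}$. An atom $p(u,v')$ *answers* this call if $v=v'$ or $v={?}$.

**Definition 3.1.** The *table* of $\Gamma$ on $w=(s,t)$ is the least pair $(K,A)$, consisting of a set of calls and a set of ground atoms, that has $\langle q_0,s,t\rangle\in K$ and is closed under the following rules.

Let (1) be a clause of $\Gamma$, let $\langle p_0,u,v\rangle\in K$, and let $0\le i\le r$. Let $\theta$ be an assignment whose domain is $var(s_0t_1\cdots t_i)$, together with $var(t_0)$ if $v\ne{?}$. Suppose that $s_0\theta=u$, that $t_0\theta=v$ if $v\ne{?}$, and that $p_j(s_j\theta,t_j\theta)\in A$ for $1\le j\le i$.

1. If $i<r$, then $\langle p_{i+1},s_{i+1}\theta,v'\rangle\in K$, where $v'=t_{i+1}\theta$ if this term is ground and $v'={?}$ otherwise.
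2. If $i=r$, then $p_0(s_0\theta,t_0\theta)\in A$.

The system $\Gamma$ is *table-finite* if $K$ and $A$ are finite for every $w$.

Well-modedness ensures that the inputs and atoms in these rules are ground. We have $A\subseteq PS(\Gamma)$, and each atom of $A$ answers a call of $K$. Tables grow with $\Gamma$, so subsets of table-finite systems are table-finite.

**Example 3.2.** A DS-RTEFS without local variables is table-finite, because both arguments of every call are substrings of $s$ or $t$. This applies to every member of $E_\infty^1$: if $r=1$, then $s_1$ occurs in $s_0$ and $t_1$ occurs in $t_0$.

The next lemma bounds one missing clause in terms of the table of the clauses already present.

**Lemma 3.3.** *Let $\Delta\subseteq\Gamma$, and let $(K,A)$ be the table of $\Delta$ on $w\in\mathit{Trans}(\Gamma)$. If $q_0(w)\notin A$, then some clause of $\Gamma\setminus\Delta$ has an input pattern no longer than the input of some call in $K$.*

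*Proof.* Suppose that there is no such clause. We show that every atom of $PS(\Gamma)$ that answers a call $\langle p_0,u,v\rangle\in K$ lies in $A$, by induction on the height of its proof tree.

Let $C\sigma$ be the ground instance at the root. Since $|s_0|\le|s_0\sigma|=|u|$, we have $C\in\Delta$. Suppose that the first $i<r$ body atoms of $C\sigma$ lie in $A$. Rule 1, applied to the appropriate restriction of $\sigma$, gives a call in $K$ that the next body atom answers. That atom has a lower proof tree, so it lies in $A$. Thus all body atoms lie in $A$, and rule 2 puts the head in $A$.

In particular $q_0(w)\in A$, a contradiction. ∎

**Lemma 3.4.** *Let $(K,A)$ be the table of $\Delta$ on $w$. Then $w\in\mathit{Trans}(\Delta)$ if and only if $q_0(w)\in A$. For a fixed finite set of types, there is a procedure that, given $\Delta$ and $w$, returns the table if it is finite and diverges otherwise.*

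*Proof.* The first claim follows from $A\subseteq PS(\Delta)$ and Lemma 3.3 with $\Gamma=\Delta$. For the second, apply the rules in rounds until a round adds nothing. Each round is finite and effective, since $\theta$ is obtained by matching terms against strings already present and the types are recursive. ∎

We now compare table-finiteness with ordinary left-to-right evaluation. Write $(p_0,s_0\theta)\succ(p_{i+1},s_{i+1}\theta)$ whenever (1) is a clause of $\Gamma$, $0\le i<r$, and $\theta$ is an assignment on $var(s_0t_1\cdots t_i)$ that makes the first $i$ body atoms provable. We call $\Gamma$ *terminating* if no infinite $\succ$-chain starts at a pair $(q_0,s)$.

**Lemma 3.5.** *Every terminating system is table-finite.*

*Proof.* Fix $w=(s,t)$. Call $v$ an *output* of $(p,u)$ if $p(u,v)$ is provable. We show by well-founded induction that each pair $(p,u)$ reachable from $(q_0,s)$ has finitely many successors and finitely many outputs.

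Take a clause with head predicate $p$. For each $i\le r$, only finitely many assignments on $var(s_0t_1\cdots t_i)$ send $s_0$ to $u$ and make the first $i$ body atoms provable. This is clear for $i=0$. Each assignment for $i<r$ determines a successor, which has finitely many outputs, and $t_{i+1}$ matches each output in finitely many ways. The cases $i<r$ now bound the successors, and the case $i=r$ bounds the outputs.

By König's lemma, finitely many pairs are reachable. Every application of rule 1 follows a $\succ$-step, so $A$ is finite. Hence each call directly produces finitely many calls. There is no infinite chain of calls each producing the next, so $K$ is finite by König's lemma again. ∎

## 4. Expressive power of terminating DS-RTEFSs

This section shows that termination is a weak restriction. An *indexed family* is a sequence $L_0,L_1,\dots$ for which $w\in L_i$ is decidable from $w$ and $i$.

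**Proposition 4.1.** *There are constants $k_0,m_0$ such that no indexed family contains the translations of all terminating members of $E_{k_0}^{m_0}$. Moreover, $TE_{k_0}^{m_0}$ contains a nonrecursive translation.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. Fix a universal register machine with $d\ge3$ registers (Minsky (1967)). Started at instruction 1 on $(n,e,0,\dots,0)$, it halts exactly when $\varphi_e(n)$ is defined, with that value in the first register. Each branch of an instruction increments a register, decrements a positive register, or verifies that a register is zero.

Represent $n$ by $\bar n=[^{n+1}\,]^{n+1}$. The system $\Gamma_e$ contains the auxiliary clauses

$$\begin{array}{lll}
inc(x,[x])\leftarrow; & dec([x],x)\leftarrow; & zero([\,],[\,])\leftarrow;\\
open([x^+],x^+)\leftarrow; & cnt(x,[\,])\leftarrow; & cnt(xy^+,[z])\leftarrow cnt(y^+,z).
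\end{array}$$

Thus $cnt$ maps each string of width $n+1$ to $\bar n$. For each branch from instruction $l$ to instruction $l'$ that performs $o\in\{inc,dec,zero\}$ on register $j$, add

$$\begin{array}{l}
o_j(x_1\cdots x_d,\ x_1\cdots x_{j-1}\,y\,x_{j+1}\cdots x_d)\leftarrow o(x_j,y);\\
run_l(x^+,y)\leftarrow o_j(x^+,z^+),\ run_{l'}(z^+,y).
\end{array}$$

For the halting instruction $h$, add $run_h(x_1\cdots x_d,x_1)\leftarrow$. Finally, add

$$\begin{array}{l}
init(xv^+,y_1\cdots y_d)\leftarrow open(x,u^+),cnt(u^+,y_1),cnt(v^+,y_2),cnt(x,y_3),\dots,cnt(x,y_d);\\
gate(x_1\cdots x_{e+2},\ x_1\cdots x_{e+2})\leftarrow;\\
q_0(x^+,y)\leftarrow gate(x^+,u^+),\ init(u^+,z^+),\ run_1(z^+,y).
\end{array}$$

These are DS-clauses, and only the head of the $gate$ clause depends on $e$. So all $\Gamma_e$ lie in a single class $E_{k_0}^{m_0}$.

An input passes $gate$ and $init$ exactly when it is $[u]v$ with $u,v\in DS^+$ and $v$ of width $e+1$. If $u$ has width $n+1$, the $run$ predicates then follow the computation on $(n,e,0,\dots,0)$. The only other recursion, that of $cnt$, shortens its input. Hence $\Gamma_e$ is terminating when $\varphi_e$ is total. With $w_{n,e}=([\alpha^{n+1}]\alpha^{e+1},\bar0)$, we have

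$$w_{n,e}\in\mathit{Trans}(\Gamma_e)\iff\varphi_e(n)=0.$$

Choosing $e$ with $\{n\mid\varphi_e(n)=0\}$ nonrecursive proves the second claim.

Now let $L_0,L_1,\dots$ be an indexed family, and let $\pi$ be a computable pairing bijection. Put $f(\pi(i,j))=1$ if $w_{\pi(i,j),j}\in L_i$, and $f(\pi(i,j))=0$ otherwise. Then $f$ is total and computable, say $f=\varphi_e$. The system $\Gamma_e$ is terminating, and its translation differs from each $L_i$ at $w_{\pi(i,e),e}$. ∎

In particular, provability for general DS-RTEFSs is undecidable, contrary to Theorem 6.7 of Sugimoto (2009).

## 5. Learnability of table-finite TEFSs from positive examples

This section proves the general positive result. Fix an integer $k\ge1$, a finite set $\mathcal T$ of types, and a total computable function $g$. Let $\mathcal D$ be a decidable set of well-moded clauses, closed under renaming predicates, whose members have types in $\mathcal T$ and satisfy

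$$\|C\|\le g(|s_0|).$$

For example, $\mathcal D$ may consist of all such clauses. By (2), it may also consist of the DS-clauses with at most $m$ body atoms.

**Theorem 5.1.** *The class*

$$\{\mathit{Trans}(\Gamma)\mid\Gamma\subseteq\mathcal D,\ |\Gamma|\le k,\ \Gamma\text{ is table-finite}\}$$

*is learnable from positive examples.*

We first normalize the target system. Repeatedly delete any clause whose body contains a predicate that heads no clause. Then rename the predicates other than $q_0$ so that all predicates lie in $\{q_0,\dots,q_k\}$. These steps preserve the translation and table-finiteness. We therefore restrict $\mathcal D$ to these predicates. The set $\mathcal D_l$ of its clauses with $|s_0|\le l$ is then finite and computable from $l$.

Fix a presentation $w_1,w_2,\dots$ of $L$. A system $\Delta$ *fails at* $i$ if its tables on $w_1,\dots,w_i$ are finite, $w_1,\dots,w_{i-1}\in\mathit{Trans}(\Delta)$, and $w_i\notin\mathit{Trans}(\Delta)$. The *candidates* are defined inductively.

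1. The empty system is a candidate.
2. Suppose that a candidate $\Delta$ with $|\Delta|<k$ fails at $i$. Let $l$ be the greatest length of the input of a call in its table on $w_i$. Then $\Delta\cup\{C\}$ is a candidate for every $C\in\mathcal D_l\setminus\Delta$.

Induction on the number of clauses is also the basis of Shinohara (1991). Here the bound on the next clause comes from running the current system, and the candidates need not be table-finite.

**Lemma 5.2.**

1. *There are finitely many candidates. A computable learner can maintain lists of the candidates and of the failing candidates that are correct from some stage on.*
2. *Let $L=\mathit{Trans}(\Gamma)$ with $\Gamma\subseteq\mathcal D$ and $|\Gamma|\le k$. If every proper subset of $\Gamma$ is table-finite, then some candidate $\Delta^*\subseteq\Gamma$ defines $L$.*

*Proof.* A system fails at no more than one index. Thus each candidate produces finitely many others, each with one more clause. No candidate has more than $k$ clauses, so their number is finite. By Lemma 3.4, each failure can be verified in finitely many steps from a finite part of the presentation. Dovetailing these verifications eventually finds all failures and all candidates.

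For the second part, let $\Delta^*$ be maximal among the candidates contained in $\Gamma$. Then $\mathit{Trans}(\Delta^*)\subseteq L$. If the inclusion is strict, then $\Delta^*$ is a proper subset of $\Gamma$. It is therefore table-finite, and it fails at the first $i$ with $w_i\notin\mathit{Trans}(\Delta^*)$. By Lemma 3.3, there is a $C\in\Gamma\setminus\Delta^*$ such that $\Delta^*\cup\{C\}$ is a candidate. This contradicts maximality. ∎

It remains to remove the candidates that produce too much and to combine the rest. We adapt the amalgamation technique used for functions by Freivalds & Wiehagen (1979) and Case & Smith (1983).

**Lemma 5.3.** *A computable learner can maintain a list with the following property. If some table-finite candidate $\Delta^*$ defines $L$, then from some stage on the list consists exactly of the candidates $\Delta$ with $\mathit{Trans}(\Delta)\subseteq L$.*

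*Proof.* For systems $\Delta$ and $\Delta'$, consider the pairs $w\in\mathit{Trans}(\Delta)$ such that the table of $\Delta'$ on $w$ is finite and $w\notin\mathit{Trans}(\Delta')$. By Lemma 3.4, this set is recursively enumerable uniformly in $\Delta$ and $\Delta'$. Let $wit(\Delta,\Delta')$ be its first enumerated element, if there is one.

At stage $n$, list each known candidate $\Delta$ unless, for some known candidate $\Delta'$, the pair $wit(\Delta,\Delta')$ is found within $n$ steps and is not among $w_1,\dots,w_n$. There are finitely many candidates. So from some stage on, $\Delta$ is listed exactly when $wit(\Delta,\Delta')\in L$ for every candidate $\Delta'$ for which it is defined.

This condition holds if $\mathit{Trans}(\Delta)\subseteq L$. Otherwise $wit(\Delta,\Delta^*)$ is defined, since $\Delta^*$ is table-finite, and it lies outside $\mathit{Trans}(\Delta^*)=L$. ∎

*Proof of Theorem 5.1.* By Lemma 5.2, some candidate $\Delta^*$ contained in the target system defines $L$, and it is table-finite. Let $\Delta_1,\dots,\Delta_h$ be the current list of Lemma 5.3, in a fixed order. Rename each predicate $p$ of $\Delta_j$ as $p^j$, and take the union of the renamed systems. For each clause with head predicate $q_0^j$, add a copy with head predicate $q_0$. Output this system, which defines $\bigcup_j\mathit{Trans}(\Delta_j)$.

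The list stabilizes, and so does the output. The final list contains $\Delta^*$, and all its members define subsets of $L$. Hence the final output defines $L$. ∎

**Corollary 5.4.** *Let $k$ be finite and let $\mu$ be a total computable function. The translations defined by table-finite DS-RTEFSs with at most $k$ clauses, each having at most $\mu(|s_0|)$ body atoms, are learnable with DS-RTEFSs as hypotheses. In particular, this holds for the terminating members of $E_k^m$ for every finite $m$.*

*Proof.* Apply Theorem 5.1 to these DS-clauses with $g(l)=2l+3\mu(l)+2$. The learner outputs only DS-clauses. The last claim follows from Lemma 3.5. ∎

For instance, $\mu(l)=l$ admits the rules

$$p([_ax_1\cdots x_n]_a,[_by_1\cdots y_n]_b)\leftarrow p_1(x_1,y_1),\dots,p_n(x_n,y_n)$$

for all $n$ at once, which no constant bound on bodies does.

## 6. Learnability of DS-RTEFSs from positive examples

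This section drops the termination condition.

**Theorem 6.1.** *Let $1\le k\le\infty$ and $0\le m\le\infty$.*

1. *If $k=1$, or if $k<\infty$ and $m\le1$, then $TE_k^m$ is learnable with hypotheses in $E_k^m$.*
2. *If $k=2$ and $m<\infty$, then $TE_k^m$ is learnable with vacillation, with hypotheses in $E_k^m$.*
3. *In every other case, no learner, computable or not, is eventually correct on $TE_k^m$.*

*Proof of parts 1 and 2.* A single clause with a nonempty body proves nothing, so $TE_1^m=TE_1^0$. We may thus assume $m\le1$ in part 1. In both parts, let $\mathcal D$ consist of the DS-clauses with at most $m$ body atoms.

In part 1, every candidate is table-finite by Example 3.2. Hence a candidate never fails exactly when its translation contains $L$. Output the first member of the list of Lemma 5.3 that is not known to fail, or the empty system if there is none. By Lemmas 5.2 and 5.3, the output converges to a candidate defining $L$.

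For part 2, observe that every system with at most one DS-clause is table-finite. If it has no body atom, Example 3.2 applies. Otherwise $A$ is empty and only rule 1 with $i=0$ is used, so every string in a call is a substring of $s$ or $t$. By Lemma 5.2, some candidate therefore defines $L$.

We choose among the candidates by the standard length-of-agreement method (cf. Jain & Sharma (1993)). Fix an effective enumeration of $\Sigma^+\times\Sigma^+$, and let $T_n(\Delta)$ be the part of $\mathit{Trans}(\Delta)$ enumerated in $n$ steps. The *score* of $\Delta$ at stage $n$ is the largest $j\le n$ such that $T_n(\Delta)$ and $\{w_1,\dots,w_n\}$ agree on the first $j$ pairs. Output a known candidate of highest score.

The score of a correct candidate tends to infinity. The score of an incorrect one is bounded, because a fixed pair in the symmetric difference eventually gives a permanent disagreement. There are finitely many candidates, so the outputs range over a finite set and are eventually all correct. ∎

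Part 3 follows from the next three theorems, since every remaining class contains $TE_3^2$, $TE_2^\infty$ or $TE_\infty^0$.

**Theorem 6.2.** *No learner is eventually correct on $TE_3^2$.*

*Proof.* Consider the following DS-clauses, where $n\ge1$:

$$\begin{array}{ll}
F: & q_0(x^+y^+,\ x^+)\leftarrow;\\
R: & q_0(x^+,\ y^+x^+)\leftarrow q_0(x^+,z^+),\ q_0(z^+,y^+);\\
P_n: & q_0(x_1\cdots x_nv^+,\ y\,x_1\cdots x_nv^+)\leftarrow q_0(v^+,y);\\
P_\infty: & q_0(x^+v^+,\ y\,x^+v^+)\leftarrow q_0(v^+,y).
\end{array}$$

For $1\le n\le\infty$, put $\Gamma_n=\{F,R,P_n\}\in E_3^2$ and $L_n=\mathit{Trans}(\Gamma_n)$. Every ground instance of $P_n$ is one of $P_\infty$, so $L_n\subseteq L_\infty$. The outputs of $R$ and $P_n$ have width at least two. Hence:

$(*)$ If $(v,b)\in L_n$ and $b$ is a prime, then $q_0(v,b)$ is an instance of $F$. That is, $v$ has width at least two and begins with $b$.

*Step 1: padding.* Let $u$ have width at least three and first prime $a$. We claim that $F$ and $R$ yield $(u,a^ju)$ for all $j\ge1$.

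Let $a'$ be the second prime of $u$. The clause $F$ gives $(u,aa')$ and $(aa',a)$, so $R$ gives $(u,au)$. Suppose that we have $(u,a^ju)$. The clause $F$ gives $(a^ju,a^{j+1})$, so $R$ gives $(u,a^{j+1}u)$.

*Step 2: each pair of $L_\infty$ lies in almost all $L_n$.* Let $L'$ be the set of pairs lying in $L_n$ for all sufficiently large finite $n$. It is closed under $F$ and $R$. To obtain $L_\infty\subseteq L'$, it suffices to show that it is closed under $P_\infty$.

Let $(v,b)\in L'$ with $b$ a prime, let $x\in DS^+$, and put $u=xv$. By $(*)$, the pair $(v,b)$ is given by $F$, and $u$ has width at least three. Take any $n$ greater than the width of $x$. Let $a$ be the first prime of $u$, choose $j\ge1$ so that $a^jx$ has width $n$, and put $z=a^jxv$. Then $L_n$ contains, in turn,

$$\begin{array}{ll}
(u,z) & \text{by Step 1},\\
(z,bz) & \text{by }P_n\text{ from }(v,b),\\
(u,bzu) & \text{by }R\text{ from the two preceding pairs},\\
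(bzu,b) & \text{by }F,\\
(u,bu) & \text{by }R\text{ from the two preceding pairs}.
\end{array}$$

Thus $(xv,bxv)\in L'$, as required.

*Step 3: $L_n\ne L_\infty$ for finite $n$.* Let $H(u)$ be the set of primes in the first $n+1$ positions of the factorization of $u$, or in all positions if there are fewer. We show by induction on proof trees that $(s,t)\in L_n$ implies $H(t)\subseteq H(s)$.

- For $F$, the output is a prefix of the input.
- For $R$, the premises give $H(y)\subseteq H(z)\subseteq H(x)$. Hence $H(yx)\subseteq H(y)\cup H(x)=H(x)$.
- For $P_n$, the output is $ys$, and $y$ is the $(n+1)$-st prime of $s$ by $(*)$. Hence $H(ys)\subseteq H(s)$.

Now put $u=\alpha^{n+1}\beta\alpha$. The clause $P_\infty$, applied to $(\beta\alpha,\beta)$, gives $(u,\beta u)\in L_\infty$. This pair is not in $L_n$, since $H(u)=\{\alpha\}$ and $\beta\in H(\beta u)$.

Lemma 2.2 completes the proof. ∎

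This construction also locates the gap in the proof of Theorem 7.2 of Sugimoto (2009). By Step 2, every $\Gamma_n$ with $3\le n<\infty$ produces the example $(\alpha\beta\alpha,\beta\alpha\beta\alpha)$, and each of its clauses is needed for it. Without $F$ nothing is provable, without $P_n$ the first prime is preserved, and without $R$ no head matches the example. Yet the input pattern of $P_n$ has length $n+1$, which the example does not bound.

**Theorem 6.3.** *No learner is eventually correct on $TE_2^\infty$.*

*Proof.* For $n\ge1$, let

$$\Gamma_n=\left\{\begin{array}{l}
p(x^+yzv^+,\ x^+zyv^+)\leftarrow;\\
q_0(z_0^+,z_{2n+1}^+)\leftarrow p(z_0^+,z_1^+),\dots,p(z_{2n}^+,z_{2n+1}^+)
\end{array}\right\},$$

$$\Gamma_\infty=\left\{\begin{array}{l}
q_0(x^+yzv^+,\ x^+zyv^+)\leftarrow;\\
q_0(z_0^+,z_3^+)\leftarrow q_0(z_0^+,z_1^+),q_0(z_1^+,z_2^+),q_0(z_2^+,z_3^+)
\end{array}\right\}.$$

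The first clause defines the relation $\rho$ that exchanges two adjacent primes, neither of them first or last. We have $\mathit{Trans}(\Gamma_n)=\rho^{2n+1}$, and $\mathit{Trans}(\Gamma_\infty)$ is the union of the odd powers of $\rho$.

Since $\rho$ is symmetric, $\rho^j\subseteq\rho^{j+2}$ for $j\ge1$. The pair $(\alpha\beta\alpha^{2n+4},\ \alpha^{2n+4}\beta\alpha)$ lies in $\rho^{2n+3}$. It does not lie in $\rho^{2n+1}$, because each step moves $\beta$ by at most one position. Lemma 2.2 applies. ∎

**Theorem 6.4.** *No learner is eventually correct on $TE_\infty^0$.*

*Proof.* The clauses $q_0(x_1\cdots x_j,x_1\cdots x_j)\leftarrow$ for $1\le j\le n$ define the identity on strings of width at most $n$. The clause $q_0(x^+,x^+)\leftarrow$ defines the identity on $DS^+$. Lemma 2.2 applies. ∎

These three theorems also show that none of the three main hypotheses of Theorem 5.1 can be dropped.

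- *Table-finiteness.* The systems of Theorem 6.2 have three clauses and satisfy (2) with $m=2$.
- *The size bound.* The systems of Theorem 6.3 have two clauses and are table-finite. Each $\Gamma_n$ is terminating, and every string in the table of $\Gamma_\infty$ on $(s,t)$ is $t$ or has length $|s|$.
- *The bound on the number of clauses.* The systems of Theorem 6.4 are table-finite and satisfy $\|C\|=2|s_0|$.

## 7. Conclusion

We have determined all pairs $(k,m)$ for which a learner can be eventually correct on $TE_k^m$. In every such case, a computable learner succeeds with finitely many hypotheses from $E_k^m$. Three clauses with two body atoms already make learning impossible, because a system can enlarge an intermediate document until a pattern of any length matches it. When tabled evaluation terminates, learning is possible for every fixed number of clauses, even with arbitrary patterns and growing bodies.

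Two questions remain open. We do not know whether vacillation can be removed for $TE_2^m$ with $2\le m<\infty$, which is the only case left undecided for Gold's criterion. Also, the final hypothesis in Theorem 5.1 may have more than $k$ clauses and need not be table-finite, and we do not know whether this can be avoided.
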